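\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,sort,comma]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}

\title{Quantum Examples Do Not Speed Up\\ Distribution-Free Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
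\maketitle

\begin{abstract}
A \emph{quantum example} is a superposition of labeled examples. Under the
uniform distribution, quantum examples make DNF formulas and noisy parities
learnable in polynomial time. We ask whether they offer any such advantage to a
learner that must succeed under every distribution, and show that they do not.
For every concept class, a quantum learner that reaches error $\epsilon$ from
$T$ quantum examples can be turned, with polynomial overhead in time, into a
quantum learner that uses $O((T+1/\epsilon)\log(1/\epsilon))$ classical examples.
For classes closed under adding irrelevant variables, exactly $T$ classical
examples suffice, also for proper and agnostic learning. This sharper bound
comes from padding the inputs with a short tag that makes the superposition
uninformative. Both results are unconditional. Under cryptographic assumptions,
we deduce that DNF formulas cannot be learned in polynomial time from quantum
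examples, even together with quantum membership queries.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the computational power of \emph{quantum examples} in PAC learning.
In this model, due to \citet{bj99}, a quantum learner receives copies of the
state $\sum_x\sqrt{D(x)}\,\ket{x,c(x)}$, where $c$ is the target concept and $D$
is the input distribution. Measuring the state gives an ordinary labeled
example, but the learner may also let different inputs interfere. The model
thus adds two resources to classical learning, quantum computation and quantum
data. The first helps if factoring is hard \citep{sg04}. Our question concerns
the second: can a quantum computer learn more in polynomial time from quantum
examples than from classical ones? \citet{chen26} recently studied this
question for the task of learning to generate a distribution.

When $D$ is uniform, quantum examples allow Fourier sampling, which gives fast
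algorithms for DNF formulas \citep{bj99}, juntas \citep{as07} and noisy linear
functions \citep{gkz19}. No polynomial-time algorithm from classical random
examples is known for these problems. It has remained open whether speedups of
this kind can hold in the standard \emph{distribution-free} model, in particular
for DNF formulas; see \citet{adw17} for a survey of the area.

The known limitations do not decide this. \citet{adw18} proved that the optimal
sample complexity of binary classification is the same, up to constants, for
both kinds of examples, and \citet{iym26} extended this to forward access to a
state-preparation circuit. These results compare learners with unbounded running
time. They do not make the classical-example learner efficient, and efficient
learners can need far more examples than the VC dimension suggests
\citep{dgr99}. The closest computational result is by \citet{ags21}, who showed
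that decryption functions of quantum-secure public-key schemes are hard to learn
from quantum examples. They run the learner on a superposition of polynomially
many ciphertexts, an idea that we also use.

\textbf{Our contributions.} We prove that, in distribution-free learning,
polynomial-time quantum learners learn the same classes from classical examples
as from quantum examples (Corollary~\ref{cor:equiv}). The simulation can also
preserve the number of examples: up to a factor $O(\log(1/\epsilon))$ for
realizable learning of any class (Theorem~\ref{th:general}), and exactly when
the learner tolerates logarithmically many irrelevant variables
(Theorem~\ref{th:padding}). The second result applies even to learners that only
handle distributions whose density is $O(T)$ times a fixed one, for constant
additive error. We then answer the question about DNF formulas negatively under
cryptographic assumptions, allowing quantum membership queries as well
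(Corollary~\ref{cor:dnf}). Some freedom in the distribution is necessary: under
the uniform distribution, one-way functions already separate the two kinds of
examples (Proposition~\ref{prop:uniform}).

\section{Problem Definition}\label{sec:def}

\textbf{Notation.} Inputs come from $X=\bits^n$ and labels from a finite set $Y$
of bit strings. For a distribution $P$ on $X\times Y$ and a hypothesis
$h:X\to Y$, let $\err_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. For a class
$\C\subseteq Y^X$, let $\opt_P=\min_{c\in\C}\err_P(c)$, and call $P$
\emph{realizable} if $\opt_P=0$. The point mass at $z$ is denoted by
$\mathbf 1_z$. The trace distance between states $\rho$ and $\sigma$ is
$\frac12\|\rho-\sigma\|_1$. For pure states $\ket\psi$ and $\ket\phi$ it equals
$\sqrt{1-|\langle\psi|\phi\rangle|^2}$, which is at most
$\|\ket\psi-\ket\phi\|$. Replacing the input $\rho$ of an algorithm by $\sigma$
changes the expectation of any $[0,1]$-valued function of its output by at most
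this distance.

\subsection{The Quantum Example Setting}

A \emph{classical example} of $P$ is a draw from $P$. A \emph{quantum example}
is a copy of
\[
\ket{\psi_P}\ :=\ \sum_{x,y}\sqrt{P(x,y)}\,\ket{x,y}.
\]
All our learners are quantum algorithms, whichever kind of example they receive.
They output a classical description of an efficiently evaluable hypothesis.

\textbf{Learners and error.} A \emph{$(T,\epsilon)$-learner} for $\C$ receives
$T$ quantum examples and, for every realizable $P$, outputs $h$ with
$\err_P(h)\le\epsilon$ with probability at least $9/10$. The \emph{expected
error} of a learner is $\E[\err_P(h)]$, taken over its examples and
measurements. A class is \emph{efficiently learnable} from a given kind of
example if some learner achieves $\err_P(h)\le\opt_P+\epsilon$ with probability
$1-\delta$, in time polynomial in the example length, the concept size,
$1/\epsilon$ and $1/\delta$. This is required for every realizable $P$ in the
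realizable setting, which is our default, and for every $P$ in the
\emph{agnostic} setting. The learner is \emph{proper} if $h\in\C$.

\textbf{Remark.} If $P$ is given as an explicit list of points and
probabilities, then a quantum circuit of polynomial size prepares $\ket{\psi_P}$
up to exponentially small error. We ignore such errors. The difficulty is that
a learner with classical examples knows only a small part of the support of $P$.

\section{Simulating Quantum Examples}\label{sec:sim}

We wish to run a learner that expects quantum examples when only classical ones
are available. One should not expect to do so by preparing $\ket{\psi_P}$.
Suppose that $x$ is uniform and that its label is a fixed function which agrees
with the parity $\langle s,x\rangle$ on a $1-\eta$ fraction of the inputs. Apply
a Hadamard gate to each qubit of $\ket{\psi_P}$ and measure. The outcome is
$(s,1)$ with probability $(1-2\eta)^2/2$. One quantum example therefore solves,
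with constant probability, a problem that for classical examples includes
learning parity with noise.

Instead, we give the learner quantum examples of a \emph{different}, randomly
chosen distribution. A distribution-free learner must succeed on that
distribution too, and we show that its hypothesis is then accurate on $P$.

\textbf{Background.} A \emph{quantum membership query} to a Boolean function $f$
is a use of the unitary $\ket{z,b}\mapsto\ket{z,b\oplus f(z)}$. The following two
known results are used only in Section~\ref{subsec:cons}. Throughout,
\emph{quantum-secure} means secure against quantum circuits of polynomial size.

\begin{theorem}[\citet{bbbv97}]\label{th:bbbv}
Suppose that an algorithm makes $Q$ quantum queries to $f$, and let $q_j$ be the
probability that measuring its $j$th query gives a point $z$ with
$f(z)\ne f'(z)$. Replacing $f$ by $f'$ changes its output distribution by at most
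$2\sum_{j\le Q}\sqrt{q_j}$ in total variation.
\end{theorem}

\begin{theorem}[\citet{rompel90,song14,zhandry12}]\label{th:owf}
If quantum-secure one-way functions exist, then so do quantum-secure
pseudorandom functions, and so do stateless signature schemes that are
existentially unforgeable by polynomial-size quantum circuits making classical
signing queries.
\end{theorem}

\subsection{Arbitrary Concept Classes}\label{subsec:general}

Both of our simulations use the fact that a learner cannot notice a change to a
very light point.

\begin{lemma}[Stability]\label{lem:stable}
If $P$ and $P'$ are at total variation distance at most $\theta\le1$, then
$\ket{\psi_P}^{\otimes T}$ and $\ket{\psi_{P'}}^{\otimes T}$ are at trace distance
at most $\sqrt{2T\theta}$.
\end{lemma}

\begin{proof}
We have $\langle\psi_P|\psi_{P'}\rangle\ge\sum_z\min\{P(z),P'(z)\}\ge1-\theta$,
and $1-(1-\theta)^{2T}\le2T\theta$.
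\end{proof}

\textbf{Adding an anchor.} Let $\A$ be an algorithm that takes $T$ quantum
examples. For $p\in(0,1]$ and $m\ge1$, the algorithm $\A_{p,m}$ draws classical
examples $z_0,\ldots,z_m$ from $P$ and runs $\A$ on quantum examples of
\[
\widehat P\ :=\ (1-p)\,\mathbf 1_{z_0}+\frac pm\sum_{i=1}^m\mathbf 1_{z_i}.
\]
We call $z_0$ the anchor. For $p=1$, the next lemma is the argument of
\citet{ags21} with ciphertexts replaced by arbitrary examples. That case costs a
factor $1/\epsilon^2$ in the number of examples. We reduce the cost by moving
most of the mass to the anchor, as in the classical lower bound of
\citet{ehkv89}.

\begin{lemma}[Generalization]\label{lem:anchor}
Let $h$ be the output of $\A_{p,m}$, and let $\hat e(h)$ be the fraction of
$z_1,\ldots,z_m$ that it misclassifies. Then
\[
\E[\err_P(h)]\ \le\ \E[\hat e(h)]+\sqrt{2Tp/m}.
\]
In particular, let $\A$ be a $(T,\epsilon)$-learner with $\epsilon\le1/20$, and
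put $p=20\epsilon$ and $m=\lceil4000\,\epsilon T\rceil$. Then $\A_{p,m}$ has
expected error at most $1/4$ on every realizable distribution.
\end{lemma}

\begin{proof}
Draw a further independent example $z'$, so that $\E[\err_P(h)]$ is the
probability that $h$ misclassifies $z'$. Let $h'$ be the output of a run in which
$z_1$ is replaced by $z'$. For fixed examples, this replacement changes
$\widehat P$ by at most $p/m$ in total variation. Lemma~\ref{lem:stable} gives
\[
\Pr[h\text{ misclassifies }z']\ \le\ \Pr[h'\text{ misclassifies }z']+\sqrt{2Tp/m}.
\]
The examples are exchangeable, so the probability on the right is
$\E[\hat e(h)]$.

If $P$ is realizable then so is $\widehat P$. With probability at least $9/10$ we
therefore have $p\,\hat e(h)\le\err_{\widehat P}(h)\le\epsilon$. The expected error
is at most
\begin{equation}\label{eq:weak}
\frac\epsilon p+\frac1{10}+\sqrt{\frac{2Tp}{m}},
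\end{equation}
which for the stated parameters is at most
$\frac1{20}+\frac1{10}+\frac1{10}=\frac14$.
\end{proof}

Thus $O(1+\epsilon T)$ classical examples give constant error. We recover high
accuracy by boosting with resampling \citep{fs97}. The analysis is a
leave-one-out version of the randomized compression argument of \citet{clr25}.

\begin{lemma}[Boosting]\label{lem:boost}
Suppose that $\W$ takes $k$ classical examples and has expected error at most
$1/4$ on every realizable distribution. For all $M,R\ge1$, there is a learner that
takes $M$ classical examples, calls $\W$ exactly $R$ times, and has expected error
at most $(\sqrt3/2)^R+kR/(M+1)$ on every realizable distribution.
\end{lemma}

\begin{proof}
Give each example weight $1$. In each of $R$ rounds, draw $k$ indices
independently in proportion to the weights, run $\W$ on the corresponding
examples, and triple the weight of every example that its hypothesis
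misclassifies. Output the plurality vote of the $R$ hypotheses.

Consider this procedure on $M+1$ independent examples. In each round $\W$ sees
independent draws from a realizable distribution, so the expected total weight
grows by a factor of at most $1+2\cdot\frac14=\frac32$. An example misclassified
by the vote is misclassified in at least $R/2$ rounds and has final weight at
least $3^{R/2}$. The expected fraction of such examples is therefore at most
$(3/2)^R3^{-R/2}=(\sqrt3/2)^R$. Also, at most $kR$ indices are ever drawn. By
symmetry, the last example is misclassified or drawn with probability at most
$(\sqrt3/2)^R+kR/(M+1)$.

The procedure on the first $M$ examples is obtained by redrawing whenever the
index $M+1$ appears. We can thus couple the two runs so that their outputs agree
unless this index is drawn. The last example is an independent test point for
the shorter run, which proves the bound.
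\end{proof}

\begin{theorem}\label{th:general}
Let $\A$ be a $(T,\epsilon)$-learner for any class $\C$, with $\epsilon\le1/20$.
For every $\alpha\in(0,1/2]$ there is a learner that uses
\[
M\ =\ O\!\left(\frac{1+\epsilon T}{\alpha}\,\log\frac1\alpha\right)
\]
classical examples and has expected error at most $\alpha$ on every realizable
distribution. It calls $\A$ only $O(\log(1/\alpha))$ times, and its running time
is polynomial in $M$, the example length and the running time of $\A$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:anchor} supplies $\W$ with $k=\lceil4000\,\epsilon T\rceil+1$. Apply
Lemma~\ref{lem:boost} with $R=\lceil7\ln(2/\alpha)\rceil$ and
$M=\lceil2kR/\alpha\rceil$. Since $\ln(2/\sqrt3)>1/7$, each of its two error terms
is at most $\alpha/2$.
\end{proof}

For $\alpha=\epsilon/10$, Markov's inequality gives the same accuracy and
confidence as $\A$ from $O((T+1/\epsilon)\log(1/\epsilon))$ classical examples.

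\begin{corollary}[No superpolynomial advantage]\label{cor:equiv}
A class is efficiently learnable from quantum examples if and only if it is
efficiently learnable, by a quantum algorithm, from classical examples. This
holds in both the realizable and the agnostic setting, for proper and for
improper learning.
\end{corollary}

\begin{proof}
Quantum examples can be measured to obtain classical ones. For the converse, let
$\A$ use $T$ quantum examples with parameters $\delta=\epsilon$, and apply
Lemma~\ref{lem:anchor} with $p=1$ and $m=\lceil2T/\epsilon^2\rceil$. Since
$\E[\opt_{\widehat P}]\le\opt_P$, the expected error is at most
$\opt_P+3\epsilon$. By Markov's inequality, the error is at most
$\opt_P+4\epsilon$ with probability at least $\epsilon/5$. Repeating polynomially
many times and selecting the best hypothesis on fresh examples gives error at
most $\opt_P+5\epsilon$ with any desired confidence. The selected hypothesis is
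an output of $\A$, so properness is preserved.
\end{proof}

\textbf{State-preparation circuits.} \citet{ssg24} give the learner a unitary $U$
that maps a known state $\ket\bot$ to $\ket{\psi_P}$, together with its inverse.
The learner must work for every such $U$. Take $\ket\bot$ orthogonal to all
examples, and choose $U_P=I-2\ket{v_P}\bra{v_P}$ with
$\ket{v_P}=(\ket\bot-\ket{\psi_P})/\sqrt2$. For $P$ and $P'$ as in
Lemma~\ref{lem:stable},
\[
\|U_P-U_{P'}\|\ \le\ 2\,\big\|\ket{v_P}-\ket{v_{P'}}\big\|\ \le\ 2\sqrt\theta .
\]
After $Q$ calls, possibly controlled or inverted, the states of the learner are
therefore within $2Q\sqrt\theta$ of each other. This is the bound of
Lemma~\ref{lem:stable} with $T=2Q^2$. Hence Theorem~\ref{th:general} holds in this
model with $T=2Q^2$, and Corollary~\ref{cor:equiv} holds unchanged.

\subsection{Classes with Irrelevant Variables}\label{subsec:padding}

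DNF formulas, decision trees, halfspaces and circuits are all closed under adding
irrelevant variables and under fixing variables. For such classes, one classical
example can replace each quantum example.

\textbf{Padding by a tag.} Fix integers $a,r\ge1$ and a function
$F:X\times Y\times\bits^a\to\bits^r$. Draw $(x,y)\sim P$, and draw $u\in\bits^a$
and $t\in\bits^r$ uniformly and independently. Define
\[
P_F\ :=\ \text{the law of }\big((x,u,F(x,y,u)),\,y\big),
\qquad
P^+\ :=\ \text{the law of }\big((x,u,t),\,y\big).
\]
We call the last $r$ input bits the tag. A concept that ignores the padding has
the same error under $P$, $P_F$ and $P^+$. Moreover, $P_F\le2^rP^+$ pointwise. For
uniformly random $F$, a learner with $T$ quantum examples of $P_F$ holds the state
\[
\rho\ :=\ \E_F\big[(\ket{\psi_{P_F}}\bra{\psi_{P_F}})^{\otimes T}\big].
\]

The simulator never chooses $F$. It pads $T$ classical examples at random,
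obtaining independent draws $w_1,\ldots,w_T$ from $P^+$. If their strings $u$ are
pairwise distinct, it prepares
\[
\ket{\Sym(w_1,\ldots,w_T)}\ :=\ \frac1{\sqrt{T!}}\sum_{\pi\in S_T}
\ket{w_{\pi(1)},\ldots,w_{\pi(T)}},
\]
and otherwise it prepares $\ket{w_1,\ldots,w_T}$. This takes polynomial time. First
prepare the uniform superposition of the lists $(\pi(1),\ldots,\pi(T))$, choosing
each entry coherently among the unused indices. Then apply the injective map
$i\mapsto w_i$ in each register by reversible table lookup. Let $\sigma$ be the
simulator's state, averaged over its examples and padding.

Random padding was used by \citet{ns24} for a sample lower bound in proper
quantum learning. The next lemma is also related to the analyses of random subset
states \citep{gb23,jmw23} and to random purification \citep{twz25}. Here $P$ is
arbitrary and unknown, and the padded state must keep nonnegative amplitudes in
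order to be a quantum example.

\begin{lemma}[Tag Construction]\label{lem:tag}
The trace distance between $\rho$ and $\sigma$ is at most $2\sqrt\eta$, where
$\eta=T^22^{-a-1}+T2^{-r}$.
\end{lemma}

\begin{proof}
Let $\ket+$ be the uniform superposition of all tags. Let $\Pi_1$ project onto the
basis states whose $T$ strings $u$ are pairwise distinct, and let $\Pi_2$ apply
$I-\ket+\bra+$ to each of the $T$ tags. These projectors commute. Put
$\Pi=\Pi_1\Pi_2$. We show that $\Pi$ barely disturbs either state and maps both to
the same operator.

In both states, a collision among the strings $u$ has probability at most
$\binom T22^{-a}$. In every pure state of either mixture, the tag in a given
register is a function of the rest of that register. Projecting this tag onto
$\ket+$ therefore succeeds with probability exactly $2^{-r}$. A union bound over
these commuting projections gives $\tr((I-\Pi)\tau)\le\eta$ for
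$\tau\in\{\rho,\sigma\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gentle}
\|\tau-\Pi\tau\Pi\|_1\ \le\ \|(I-\Pi)\tau\|_1+\|\Pi\tau(I-\Pi)\|_1\ \le\ 2\sqrt\eta .
\end{equation}

For a triple $v=(x,y,u)$, let $\mu(v)=2^{-a}P(x,y)$. Let $S$ range over the sets of
$T$ triples with pairwise distinct strings $u$, and put
$q(S)=T!\prod_{v\in S}\mu(v)$. Let $\ket{\phi_{S,F}}$ be obtained by tagging each
$v\in S$ with $F(v)$, applying $\Sym$ to the resulting examples, and then applying
$\Pi_2$. Grouping the terms of the tensor power by their set of triples gives
\[
\Pi\,\ket{\psi_{P_F}}^{\otimes T}\ =\ \sum_S\sqrt{q(S)}\,\ket{\phi_{S,F}}.
\]
Suppose that $S\ne S'$, choose $v\in S\setminus S'$, and fix all values of $F$
except $F(v)$. The vector $\ket{\phi_{S',F}}$ is then fixed. The vector
$\ket{\phi_{S,F}}$ is a linear function of $(I-\ket+\bra+)\ket{F(v)}$, which has
mean zero because $\E\ket{F(v)}$ is a multiple of $\ket+$. Hence
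$\E_F\big[\ket{\phi_{S,F}}\bra{\phi_{S',F}}\big]=0$, and
\[
\Pi\rho\Pi\ =\ \sum_Sq(S)\;\E_F\big[\ket{\phi_{S,F}}\bra{\phi_{S,F}}\big].
\]
The triples drawn by the simulator form the set $S$ with probability $q(S)$, and
their tags are independent and uniform. Its outputs with a collision are
annihilated by $\Pi_1$. The right side is therefore $\Pi\sigma\Pi$. Together with
\eqref{eq:gentle}, this gives $\|\rho-\sigma\|_1\le4\sqrt\eta$.
\end{proof}

\begin{theorem}\label{th:padding}
Let $\gamma\in(0,1)$, $2^a\ge16T^2/\gamma^2$ and $2^r\ge32T/\gamma^2$. Let $\A$ be
any algorithm that takes $T$ quantum examples with inputs in $\bits^{n+a+r}$.
There is an algorithm $\B$ that takes $T$ classical examples with inputs in
$\bits^n$ and has the following property. For every $P$ and $\beta$, if $\A$ has
expected error at most $\beta$ on each $P_F$, then $\B$ has expected error at most
$\beta+\gamma$ on $P$. The algorithm $\B$ calls $\A$ once, takes polynomial
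additional time, and outputs a restriction of the hypothesis of $\A$.
\end{theorem}

\begin{proof}
The algorithm $\B$ runs $\A$ on the simulator's state and obtains $h$. It draws
fresh uniform strings $u,t$ and outputs $x\mapsto h(x,u,t)$. Its expected error on
$P$ is $\E[\err_{P^+}(h)]$.

Let $h_F$ be the output of $\A$ on $\ket{\psi_{P_F}}^{\otimes T}$ for uniformly
random $F$. Fix a triple $v=(x,y,u)$, draw an independent uniform tag $t$, and let
$F'$ agree with $F$ except that $F'(v)=t$. Then $P_F$ and $P_{F'}$ differ by at most
$2^{-a}$ in total variation, and $\sqrt{2T2^{-a}}\le\gamma/2$. Since $F'$ is again
uniformly random, Lemma~\ref{lem:stable} gives
\[
\Pr[h_F(x,u,t)\ne y]\ \le\ \Pr[h_{F'}(x,u,F'(v))\ne y]+\frac\gamma2
\ =\ \Pr[h_F(x,u,F(v))\ne y]+\frac\gamma2 .
\]
Averaging over $(x,y)\sim P$ and uniform $u$, we obtain
\[
\E[\err_{P^+}(h_F)]\ \le\ \E[\err_{P_F}(h_F)]+\gamma/2\ \le\ \beta+\gamma/2 .
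\]
The function $\err_{P^+}$ does not depend on $F$, so the left side is the
expectation of a fixed $[0,1]$-valued function of the output of $\A$ on $\rho$. In
Lemma~\ref{lem:tag} we have $\eta\le\gamma^2/16$. Replacing $\rho$ by $\sigma$ thus
adds at most $\gamma/2$.
\end{proof}

Only $O(\log(T/\gamma))$ padding bits are needed. Padding preserves the error of
every concept, so the theorem covers realizable and agnostic learning. It
preserves properness for classes closed under fixing variables.

\textbf{Bounded densities.} Theorem~\ref{th:padding} uses $\A$ only on
distributions bounded by $2^rP^+$, and we can take $2^r<64T/\gamma^2$. For
instance, suppose that a learner with $T$ quantum examples works for every input
distribution that is at most $64T/\gamma^2$ times the uniform one. It then yields
a uniform-distribution learner with $T$ classical examples. A density of order $T$
is also necessary for the tags to remove the quantum information. Projecting the
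tag of $\ket{\psi_{P_F}}$ onto $\ket+$ succeeds with probability $2^{-r}$ and leaves
an exact copy of $\ket{\psi_P}$.

\subsection{Consequences}\label{subsec:cons}

By Corollary~\ref{cor:equiv}, any class that is hard for quantum algorithms with
classical examples remains hard with quantum examples. For DNF formulas we can
allow quantum membership queries too, by combining Lemma~\ref{lem:anchor} with the
signature construction of \citet{ak95}.

\begin{theorem}\label{th:mq}
Assume that quantum-secure one-way functions exist. If DNF formulas are
efficiently learnable from quantum examples and quantum membership queries, then
they are efficiently learnable by a quantum algorithm from classical examples
alone.
\end{theorem}

\begin{proof}
Let $c$ be the target DNF and let $P$ be realized by $c$. Generate keys for a
signature scheme from Theorem~\ref{th:owf}, with security parameter at least $n$
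plus the size bound for $c$. Consider inputs $(x,s,g)$, where $s$ is a candidate
signature of $x$ and $g$ lists values for the gates of the verification circuit.
A polynomial-size DNF $b(x,s,g)$ expresses that some gate value is inconsistent or
that the output gate rejects. Put $c'(x,s,g)=c(x)\vee b(x,s,g)$. Signing each
example of $P$ and appending the correct gate values gives classical examples of
a distribution $P'$ realized by $c'$.

Let $\A$ be the assumed learner with accuracy $1/40$ and confidence $9/10$, and
suppose that it uses $T$ examples and $Q$ queries. For fixed keys, the oracle for
$c'$ is fixed, so Lemma~\ref{lem:anchor} applies to $\A$ equipped with this oracle.
By \eqref{eq:weak}, the algorithm $\A_{1,200T}$ has expected error at most $9/40$
on $P'$.

Let $S$ be the set of inputs $x$ in the classical sample. Replace the oracle by the
function $c''$ that equals $c'$ when $x\in S$ and equals $1$ otherwise. We can compute
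$c''$ from the sample. It differs from $c'$ only at points that contain a valid
signature of some $x\notin S$. Run the algorithm with $c''$ and measure a uniformly
random query. Let $q$ be the probability of finding such a point, averaged over
the keys and the sample. This experiment is a forgery attack with classical signing
queries, in which the best sample of $P$ can be fixed as advice. Hence $q$ is
negligible, uniformly over $c$ and $P$. By Theorem~\ref{th:bbbv} and Jensen's
inequality, the change of oracle increases the expected error by at most
$2Q\sqrt q$. This is below $1/40$ once the security parameter exceeds a constant.

Given the resulting $h$, fix the signing randomness at random and output
$x\mapsto h(x,s,g)$, where $s$ is the signature of $x$ and $g$ lists the correct gate
values. This learner makes no queries and has expected error at most $1/4$ on $P$.
Lemma~\ref{lem:boost} reduces its expected error to $\epsilon\delta$ in polynomial
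time, and Markov's inequality completes the proof.
\end{proof}

We use the assumption of \citet{dv21} on local pseudorandom generators, stated here
for quantum distinguishers.

\begin{assumption}\label{as:prg}
For every integer $s>1$ there are $k$ and $\varphi:\bits^k\to\bits$ with the following
property. Draw a uniform $\xi\in\bits^n$ and $n^s$ independent uniform tuples
$(i_1,\ldots,i_k)$ of distinct indices. Given the tuples, no polynomial-time quantum
algorithm distinguishes the labels $\varphi(\xi_{i_1},\ldots,\xi_{i_k})$ from uniform
bits with advantage greater than $1/3$ for all large $n$.
\end{assumption}

\begin{corollary}[Hardness of learning DNF formulas]\label{cor:dnf}
Under Assumption~\ref{as:prg}, DNF formulas are not efficiently learnable from quantum
examples. If quantum-secure one-way functions also exist, this remains true with
quantum membership queries.
\end{corollary}

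\begin{proof}
Otherwise Corollary~\ref{cor:equiv} or Theorem~\ref{th:mq} gives a polynomial-time
quantum learner with expected error at most $1/10$ from classical examples. We apply
the reduction of \citet{dv21}. Encode a tuple by $kn$ bits $z_{j,i}$, where $z_{j,i}=1$
exactly when $i_j=i$. Its pseudorandom label is computed by the DNF
\[
\bigvee_{b\in\varphi^{-1}(1)}\ \bigwedge_{j=1}^k\ \bigwedge_{i:\,\xi_i\ne b_j}\neg z_{j,i},
\]
which has size $O(n)$ for fixed $k$. There is thus an $s$, independent of $k$, such that
the learner uses fewer than $n^s$ examples for large $n$. Take $k$ and $\varphi$ for this
$s$. Train on the labeled tuples other than the last, and accept if the hypothesis
predicts the last label. This test accepts pseudorandom labels with probability at
least $9/10$ and uniform labels with probability $1/2$, contradicting the assumption.
\end{proof}

\textbf{Multiclass sample complexity.} Lemma~\ref{lem:anchor} also gives an
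unconditional lower bound. Suppose that $\C$ has DS dimension at least $d$
\citep{ds14}. This means that there are $d$ inputs and a nonempty set $H$ of their
labelings by $\C$ such that, for each input, every labeling in $H$ has a neighbor in $H$
differing exactly there. Choose the target uniformly from $H$, and use the uniform
distribution on the $d$ inputs. After $m+1$ examples, a test input is unseen with
probability at least $1-(m+1)/d$. Given the labels of all other inputs, its label is
uniform on at least two values. Lemma~\ref{lem:anchor} thus forces
$\frac12(1-(m+1)/d)\le\frac14$, so every $(T,\epsilon)$-learner with $\epsilon\le1/20$ has
\[
T\ \ge\ \frac{d-4}{8000\,\epsilon}.
\]
For binary labels this is the $\Omega(d/\epsilon)$ bound of \citet{adw18}. For general
labels, \citet{mt23} proved such a bound with the Natarajan dimension, which can be
arbitrarily smaller \citep{bcdmy22}.

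\textbf{The uniform distribution.} Corollary~\ref{cor:equiv} fails for a fixed
distribution. The following construction adapts the chain of keys that \citet{elsw07}
used for learning from random walks.

\begin{proposition}\label{prop:uniform}
If quantum-secure one-way functions exist, then some class is learnable in polynomial
time from uniform quantum examples, but not by any polynomial-time quantum algorithm
from uniform classical examples.
\end{proposition}

\begin{proof}
Let $\ell$ be a power of two, and let $f_K:\bits^\ell\to\bits$ be a pseudorandom function
with $\ell$-bit keys. An input is $(w,i,x,b)$ with $w,x\in\bits^\ell$, $i\in[\ell]$ and
$b\in\bits$. Its level $j$ is the position of the first $1$ in $w$, or $\ell$ if there is
none. Keys $K_1,\ldots,K_\ell$, together with $K_0=0^\ell$, define the concept
\[
c(w,i,x,b)\ :=\ f_{K_j}(x)\oplus\big(b\wedge K_{j-1}[i]\big).
\]
Measuring $w,i,x$ in a quantum example leaves
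$(\ket{0,y}+\ket{1,y\oplus K_{j-1}[i]})/\sqrt2$ for some bit $y$. Measure both qubits in
the Hadamard basis. The second outcome is $1$ with probability $1/2$, and the first
outcome is then $K_{j-1}[i]$. Put $J=\lceil\log_2(1/\epsilon)\rceil$. If $J<\ell$, an example
reveals any given bit of $K_1,\ldots,K_J$ with probability at least $2^{-J-2}/\ell$.
Polynomially many examples therefore determine $c$ on the levels up to $J$, which have
mass $1-2^{-J}$. If $J\ge\ell$, the domain has size polynomial in $\ell$ and $1/\epsilon$, and
the learner can memorize it.

Now take random keys and polynomially many classical examples, including a test
example. For $j=\ell,\ldots,1$ in turn, replace the labels at level $j$ by independent
uniform bits. At step $j$, the key $K_j$ is used only through $f_{K_j}$, and the strings $x$
are distinct except with negligible probability. Each step is therefore
indistinguishable from the previous one. At the end the test label is independent of
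everything else, so the expected error is at least $1/2$ minus a negligible quantity.
\end{proof}

\subsection{Discussion}

In distribution-free learning, any superpolynomial advantage of the quantum PAC model
comes from quantum computation and is already available with classical data. Our
simulations still use a quantum computer, as they must if factoring is classically hard
\citep{sg04}. They do not cover models that prescribe the amplitude of label noise at
every input, since neither $\widehat P$ nor $P_F$ preserves that promise. For classes that
are not closed under adding irrelevant variables, we do not know whether the logarithmic
factor in Theorem~\ref{th:general} is necessary, or how far the polynomial overhead for
proper and agnostic learning can be reduced.

\end{document}
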